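\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Security Proof for the Li--Mo State Estimator with Non-singular, Non-derogatory Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study state estimation for a linear Gaussian system in which an unknown, fixed set of $p$ sensors reports arbitrary values. For a non-singular, non-derogatory system matrix, and under a spectral assumption on the stable steady-state Kalman filter, Li and Mo showed that an $\ell_1$-regularized fusion of local estimates is secure whenever the system is $2p$-sparse observable. We give a short, self-contained proof of their theorem, for the same estimator and under the same hypotheses. The canonical form behind the estimator is obtained by counting zeros and dimensions. Security then follows from comparing the optimal cost with the cost of one feasible point, without optimality conditions or medians. The proof gives an explicit error bound on every sample path, in which the attack signal does not appear. An example solved in closed form illustrates the bound.
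\end{abstract}

\section{Introduction}
A cyber-physical system acts on measurements that reach it over a network, and whoever takes over a sensor can falsify them. The Kalman filter is linear in its data, so a single falsified sensor can make its error arbitrarily large. Secure state estimation asks for an error bound that survives any manipulation of a limited number of sensors.

One line of research works on a finite window of data. Fawzi et al.~\cite{Fawzi} decode the state of a noiseless system by $\ell_1$ minimization. Shoukry and Tabuada~\cite{Shoukry} identify $2p$-sparse observability as the condition for reconstruction under $p$ attacked sensors. Mao et al.~\cite{Mao} show that testing this condition and reconstructing the state both take polynomial time if the system matrix is non-derogatory, i.e., if each eigenvalue has a single Jordan block.

A second line splits the Kalman filter into one local estimator per sensor and fuses the local estimates by a convex program. Liu et al.~\cite{Liu} give a sufficient condition for this fusion to be secure. Li and Mo~\cite{LiMo} put the local estimates into a canonical form and prove, for non-singular and non-derogatory dynamics, that $2p$-sparse observability suffices. Their proof has three stages. It factors each local observation matrix through Vandermonde, Toeplitz and companion matrices. It then shows that sparse observability is equivalent to an $\ell_1$ inequality. Finally, it cites \cite[Theorem 4]{Liu} for the passage from that inequality to a bounded error.

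The scheme has since been adapted to $2p$-sparse detectable systems~\cite{LiMo2} and to asynchronous sampling~\cite{LiNguyen}. The closest explicit bound that we know is \cite[Theorem 3]{LiNguyen}, for a fusion problem of the same form. As stated there, it is built from an auxiliary least-squares problem whose solution is the Kalman estimate, a subgradient of the $\ell_1$ term, and order statistics over the honest sensors.

We show that the theorem of \cite{LiMo} needs none of these tools. Under its hypotheses, recalled in Sections~\ref{sec:problem} and~\ref{sec:main}, our proof has the following features:
\begin{itemize}
\item The canonical form requires no factorization. A polynomial of degree less than $n$ with $n$ zeros vanishes, and a dimension count does the rest. This count also supplies a step that \cite{LiMo} leaves to the reader.
\item Optimality is used once: the minimizer costs no more than the true state does when its whole residual is treated as an outlier. The triangle inequality then cancels the attacked residuals. No result of \cite{Liu} or \cite{LiMo} is assumed, and real and complex eigenvalues are handled together.
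\end{itemize}

The ingredients have precedents. Comparing with the true state, and applying the triangle inequality in opposite directions to clean and corrupted data, is standard in $\ell_1$ decoding~\cite{Fawzi}. The closest instance is the proof of Kircher et al.~\cite[Theorem 1]{Kircher} for a batch estimator. The fusion cost is a weighted form of Huber's loss~\cite{Huber}, and we use the familiar fact that this loss stays within a constant of a multiple of the $\ell_1$ loss. Kim and Lavaei~\cite{Kim} bound the error of a Huber estimator under attack in system identification. The linear algebra is close to classical facts on observers~\cite{Luenberger} and invariant subspaces~\cite{GLR}. Our contribution is the combination of these ideas into a direct proof. We do not treat the extensions in \cite{LiMo2,LiNguyen}, or the separate result of \cite{LiMo} on agreement with the Kalman filter when there is no attack.

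\textit{Organization:} Section~\ref{sec:problem} sets up the model and the local estimators. Section~\ref{sec:main} derives the canonical form and states the security theorem, which is proved in the Appendix. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes.

\textit{Notations:} A prime denotes the conjugate transpose, $e_j$ is the $j$-th standard basis vector, and $\one_n$ is the vector of $n$ ones. For a complex vector, $\|\cdot\|_1$ is the sum of the moduli of its entries. We write $\|\cdot\|_2$ for the Euclidean norm and the induced matrix norm. For a random vector $X$, let $\|X\|_{L^2}\triangleq(\Eb\|X\|_2^2)^{1/2}$.

\section{Problem Formulation and Preliminary Results}\label{sec:problem}
\subsection{Secure dynamic state estimation}
The model is that of \cite{LiMo}:
\begin{align}
x(k+1)&=Ax(k)+w(k),\label{eq:state}\\
y(k)&=z(k)+a(k),\quad z(k)=Cx(k)+v(k).\label{eq:output}
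\end{align}
Here $x(k)\in\Rb^n$ is the state, $z(k)\in\Rb^m$ is the true measurement, and $a(k)$ is the attack. The noises $w(k)\sim N(0,Q)$ and $v(k)\sim N(0,R)$ are i.i.d., and $x(0)\sim N(0,\Sigma)$. Sensors are indexed by $\Rc\triangleq\{1,\dots,m\}$, and $C_i$ is the $i$-th row of $C$.

\begin{definition}[Sparse attack]
An attack is $p$-sparse if there is a fixed set $\Ic\subseteq\Rc$ with $|\Ic|\le p$ such that $a_i(k)=0$ for all $i\notin\Ic$ and $k\ge1$.
\end{definition}

\begin{definition}[Sparse observability]
The pair $(A,C)$ is $s$-sparse observable if it remains observable whenever at most $s$ rows of $C$ are deleted.
\end{definition}

\begin{definition}[Secure estimator]\label{def:secure}
Let $g_k$ map the measurements up to time $k$ to an estimate of $x(k)$, and put
\[
d_k\triangleq\|g_k(z(0),\dots,z(k))-g_k(y(0),\dots,y(k))\|_2 .
\]
The estimator $\{g_k\}$ is secure if $\sup_k\Eb[d_k^2]<\infty$ for every $p$-sparse attack.
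\end{definition}

Let $K$ be the steady-state Kalman gain, so that the Kalman filter reads $\hat x(k+1)=(A-KCA)\hat x(k)+Ky(k+1)$.

\subsection{Preliminary Results}
\begin{assumption}\label{as:filter}
The eigenvalues $\pi_1,\dots,\pi_n$ of $A-KCA$ are distinct, lie in the open unit disk,\footnote{In \cite{LiMo}, stability of the filter is used in the text and is not listed in the corresponding assumption.} and are not eigenvalues of $A$.
\end{assumption}

Let $\Pi\triangleq\diag(\pi_1,\dots,\pi_n)$. The local estimator of sensor $i$, taken from \cite{Liu}, is
\begin{equation}\label{eq:zeta}
\zeta_i(k+1)=\Pi\zeta_i(k)+\one_n y_i(k+1),
\end{equation}
started from a fixed value such as $\zeta_i(0)=0$. It tracks $G_ix(k)$, where
\begin{equation}\label{eq:G}
G_i\triangleq\begin{bmatrix}C_iA(A-\pi_1I)^{-1}\\ \vdots\\ C_iA(A-\pi_nI)^{-1}\end{bmatrix}.
\end{equation}
Let $\epsilon_i(k)$ be the value of $\zeta_i(k)-G_ix(k)$ when \eqref{eq:zeta} is driven by the true measurements $z_i$. Thus $\epsilon_i(k)$ never depends on the attack, and it is the actual local error for every $i\notin\Ic$. The next lemma is known from \cite{Liu}; we include its proof.

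\begin{lemma}\label{lm:residual}
Under Assumption~\ref{as:filter}, $\sup_k\|\epsilon_i(k)\|_{L^2}<\infty$ for every $i\in\Rc$.
\end{lemma}
\begin{proof}
Row $j$ of $G_i$, multiplied by $A-\pi_jI$, equals $C_iA$. Hence $G_iA=\Pi G_i+\one_nC_iA$, and \eqref{eq:state}--\eqref{eq:zeta} give
\begin{equation}\label{eq:eps}
\epsilon_i(k+1)=\Pi\epsilon_i(k)+(\one_nC_i-G_i)w(k)+\one_nv_i(k+1).
\end{equation}
So $\|\epsilon_i(k+1)\|_{L^2}\le\rho\|\epsilon_i(k)\|_{L^2}+\sigma$, where $\rho=\max_j|\pi_j|<1$ and $\sigma$ is a constant. Iterating yields $\|\epsilon_i(k)\|_{L^2}\le\|\epsilon_i(0)\|_{L^2}+\sigma/(1-\rho)$.
\end{proof}

Let $\tilde W$ be the steady-state covariance of the stacked vector $[\epsilon_1(k)',\dots,\epsilon_m(k)']'$. The estimator of \cite{LiMo} is defined through its inverse, so we take $\tilde W$ to be positive definite, as is implicit there. We use no other property of $\tilde W$.

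\section{Main Results}\label{sec:main}
We first show that row operations turn $G_i$ into a diagonal matrix of zeros and ones, which is needed to define the estimator. We then bound the estimation error.

\subsection{Canonical form of $G_i$}
\begin{assumption}\label{as:A}
The matrix $A$ is non-singular and non-derogatory.
\end{assumption}

As in \cite{LiMo}, we work in coordinates in which $A=\diag(J_1,\dots,J_l)$, where the $J_b$ are upper triangular Jordan blocks with distinct eigenvalues $\lambda_b$. These coordinates may be complex. A change of coordinates alters $d_k$ by at most a constant factor, so it does not affect security.

Let $O_i$ be the matrix with rows $C_i,C_iA,\dots,C_iA^{n-1}$. The sensors that observe state $j$ form the set\footnote{The defining formula in \cite{LiMo} has $O_i'$ in place of $O_i$. The proofs there use the $j$-th column of $O_i$, as we do.}
\[
\Sc_j\triangleq\{i\in\Rc : O_ie_j\ne0\}.
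\]
Let $H_i$ be the $n\times n$ diagonal matrix whose $j$-th diagonal entry is $1$ if $i\in\Sc_j$ and $0$ otherwise. The following is \cite[Theorem 2]{LiMo}, stated for kernels instead of row spans.

\begin{theorem}\label{th:kernel}
Under Assumptions~\ref{as:filter} and~\ref{as:A}, for every $i\in\Rc$,
\[
\ker G_i=\ker O_i=\ker H_i .
\]
\end{theorem}
\begin{proof}
Put $\Nc\triangleq\ker O_i$. By the Cayley--Hamilton theorem, $u\in\Nc$ if and only if $C_iA^tu=0$ for all $t\ge0$. Thus $A\Nc\subseteq\Nc$, with equality because $A$ is invertible.

\emph{First equality.} For $u\in\Cb^n$, the entries of $G_iu$ are the values at $\pi_1,\dots,\pi_n$ of the rational function
\[
f(\xi)\triangleq C_iA(A-\xi I)^{-1}u=-\sum_{t\ge1}(C_iA^tu)\,\xi^{-t},
\]
where the series holds for large $|\xi|$. By Cramer's rule, $f(\xi)\det(A-\xi I)$ is a polynomial of degree less than $n$. It can vanish at $n$ distinct points only if it is zero. Therefore
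\[
G_iu=0\iff f\equiv0\iff Au\in\Nc\iff u\in\Nc .
\]

\emph{Second equality.} Let $q(\xi)=\prod_b(\xi-\lambda_b)^{n_b}$ be the characteristic polynomial of $A$ restricted to $\Nc$. Then $\sum_bn_b=\dim\Nc$, and $\Nc\subseteq\ker q(A)$ by Cayley--Hamilton. Since the $\lambda_b$ are distinct, $\ker q(J_b)=\ker(J_b-\lambda_bI)^{n_b}$, which is spanned by at most $n_b$ leading basis vectors of block $b$. So $\ker q(A)$ is spanned by at most $\dim\Nc$ of the vectors $e_j$, and must equal $\Nc$. Hence $\Nc$ is spanned by the $e_j$ that it contains. These are the $e_j$ with $i\notin\Sc_j$, which span $\ker H_i$.
\end{proof}

Matrices of the same size with the same kernel are row equivalent, so we obtain:

\begin{corollary}\label{co:P}
Under Assumptions~\ref{as:filter} and~\ref{as:A}, there are invertible matrices $P_1,\dots,P_m$ with $P_iG_i=H_i$.
\end{corollary}

\subsection{Secure Information Fusion}
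Fix any such matrices. Put $\tilde P\triangleq\diag(P_1,\dots,P_m)$, $\tilde M\triangleq\tilde P\tilde W\tilde P'$, and
\[
\Yc(k)\triangleq\begin{bmatrix}P_1\zeta_1(k)\\ \vdots\\ P_m\zeta_m(k)\end{bmatrix},\qquad
H\triangleq\begin{bmatrix}H_1\\ \vdots\\ H_m\end{bmatrix}.
\]
The estimate $\tilde x(k)$ of Li and Mo is the first component of a solution of
\begin{subequations}\label{pb:lasso}
\begin{align}
\underset{\tilde x,\mu,\nu}{\text{minimize}}\quad&\tfrac12\mu'\tilde M^{-1}\mu+\gamma\|\nu\|_1\\
\text{subject to}\quad&\Yc(k)=H\tilde x+\mu+\nu .\label{eq:constraint}
\end{align}
\end{subequations}
The parameter $\gamma$ is positive; for $\gamma=0$ every $\tilde x$ would be optimal. A solution exists because the feasible pairs $(\mu,\nu)$ form an affine space, on which the cost is continuous and coercive. Ties may be broken by any measurable rule.

We can now state the main theorem of Li and Mo \cite[Theorem 4]{LiMo}, together with the bound that our proof provides.

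\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:filter} and~\ref{as:A} hold, let $\tilde W$ be positive definite, and let $\gamma>0$. Suppose that $(A,C)$ is $2p$-sparse observable. Then, under any $p$-sparse attack on a set $\Ic$, every solution of \eqref{pb:lasso} satisfies
\begin{equation}\label{eq:bound}
\|\tilde x(k)-x(k)\|_1\le\kappa+2\sum_{i\notin\Ic}\|P_i\epsilon_i(k)\|_1
\end{equation}
in Jordan coordinates, where $\kappa\triangleq\frac12\gamma mn\|\tilde M\|_2$. The estimator is secure, and $\sup_k\Eb[d_k^2]$ is bounded uniformly over all $p$-sparse attacks.
\end{theorem}

The proof is in the Appendix. Since \eqref{eq:bound} holds on every sample path, the attack may depend on the state and the noises in any way.

\section{Numerical Example}\label{sec:example}
Take a scalar random walk observed by three sensors, with $A=Q=1$, $C=\one_3$ and $R=6I$. It is $2$-sparse observable, so Theorem~\ref{th:main} applies with $p=1$. The steady-state prediction variance is $2$, which gives $K=\frac16\one_3'$, $\pi_1=\frac12$, $G_i=2$, $P_i=\frac12$ and $H=\one_3$. By \eqref{eq:eps},
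\[
\tilde M=2I+\tfrac13\one_3\one_3',\qquad\|\tilde M\|_2=3,\qquad\kappa=\tfrac92\gamma .
\]

Suppose that at some time the two honest local estimates are exact and the third is biased, so that $\Yc=[x,\ x,\ x+\beta]'$ with $\beta\ge3\gamma$. Let $\theta=\gamma[-\frac12,\ -\frac12,\ 1]'$, for which $\theta'H=0$ and $\tilde M\theta=2\theta$. Every feasible point of \eqref{pb:lasso} costs at least
\[
\big(\theta'\mu-\tfrac12\theta'\tilde M\theta\big)+\theta'\nu=\gamma\beta-\tfrac32\gamma^2 .
\]
This value is attained at $\tilde x=x+\gamma$, $\mu=2\theta$, $\nu=[0,\ 0,\ \beta-3\gamma]'$. The error is therefore $\gamma$ however large $\beta$ is, while \eqref{eq:bound} guarantees $\frac92\gamma$. In particular, a term linear in $\gamma$ cannot be avoided in \eqref{eq:bound}. With zero initial conditions, the Kalman estimate is the mean of the entries of $\Yc$, and its error is $\beta/3$.

\section{Conclusion}\label{sec:conclusion}
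We have reproved, under the original hypotheses, that the estimator of Li and Mo is secure for $2p$-sparse observable systems with non-singular, non-derogatory dynamics. The kernel of $G_i$ is the unobservable subspace of sensor $i$, and this subspace is spanned by Jordan basis vectors. Each state coordinate is thus reported by a set of sensors with an honest majority. One cost comparison turns these majorities into an explicit error bound.

\appendix[Proof of Theorem~\ref{th:main}]
Sparse observability enters only through the following count, a quantitative form of the one in \cite{LiMo}.

\begin{lemma}\label{lm:majority}
If $(A,C)$ is $2p$-sparse observable and $|\Ic|\le p$, then for all $u\in\Cb^n$,
\[
\sum_{i\notin\Ic}\|H_iu\|_1-\sum_{i\in\Ic}\|H_iu\|_1\ge\|u\|_1 .
\]
\end{lemma}
\begin{proof}
Deleting the sensors in $\Sc_j$ makes $e_j$ unobservable, so $|\Sc_j|\ge2p+1$. The coefficient of $|u_j|$ on the left is $|\Sc_j|-2|\Sc_j\cap\Ic|\ge1$.
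\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $k$ and omit it from the notation. Let $(\tilde x,\mu,\nu)$ solve \eqref{pb:lasso}, and put $\delta\triangleq\tilde x-x$ and $r\triangleq\Yc-Hx$. By Corollary~\ref{co:P}, the $i$-th block of $r$ is $r_i=P_i(\zeta_i-G_ix)$, which equals $P_i\epsilon_i$ for $i\notin\Ic$.

By the Cauchy--Schwarz and arithmetic--geometric mean inequalities,
\[
\|\mu\|_1\le\sqrt{mn\|\tilde M\|_2\;\mu'\tilde M^{-1}\mu}\le\kappa+\tfrac1{2\gamma}\mu'\tilde M^{-1}\mu .
\]
The point $(x,0,r)$ is feasible and costs $\gamma\|r\|_1$, so the solution costs no more than that. Since $r-H\delta=\mu+\nu$ by \eqref{eq:constraint},
\begin{equation}\label{eq:compare}
\|r-H\delta\|_1\le\kappa+\tfrac1{2\gamma}\mu'\tilde M^{-1}\mu+\|\nu\|_1\le\kappa+\|r\|_1 .
\end{equation}
On the other hand, the triangle inequality gives
\[
\|r_i-H_i\delta\|_1-\|r_i\|_1\ge
\begin{cases}
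\|H_i\delta\|_1-2\|r_i\|_1,&i\notin\Ic,\\
-\|H_i\delta\|_1,&i\in\Ic .
\end{cases}
\]
Sum over $i$. The left side is at most $\kappa$ by \eqref{eq:compare}. The right side is at least $\|\delta\|_1-2\sum_{i\notin\Ic}\|r_i\|_1$ by Lemma~\ref{lm:majority}. This proves \eqref{eq:bound}.

The bound also applies to the zero attack, that is, to the estimate computed from $z$. Adding the two bounds and using $\|\cdot\|_2\le\|\cdot\|_1$, we get
\[
d_k\le2\kappa+4\sum_{i\in\Rc}\|P_i\epsilon_i(k)\|_1 .
\]
The right side does not depend on the attack, and its second moment is bounded in $k$ by Lemma~\ref{lm:residual}.
\end{proof}

\begin{remark}
Optimality was used only in the last inequality of \eqref{eq:compare}. Hence a feasible point whose cost is within $\eta$ of the optimum satisfies \eqref{eq:bound} with $\kappa+\eta/\gamma$ in place of $\kappa$. For the same reason, \eqref{eq:bound} still holds if $\tilde x$ is restricted to a set containing $x(k)$, such as the vectors that are real in the original coordinates.
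\end{remark}

\end{document}
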